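# Shorter nearly optimal codebooks from products of Jacobi sums, and a lower bound for algebraic defining sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heng used generalized Jacobi sums to obtain nearly optimal codebooks from the characters of $\mathbb F_{q^{m_1}}^*\times\cdots\times\mathbb F_{q^{m_k}}^*$. They have about $q^M$ codewords, where $M=\sum m_i$, and length at best about $q^{M-\gcd(m_i)}$. We ask how short such codebooks can be when the degrees are fixed and $q\to\infty$. Suppose that at least half of the degrees equal a prime power $s$, and that the others are divisors of $s$ with sum $a$, where $0<a<s/2$. We construct nearly optimal codebooks of length about $q^{M-a}$, in general allowing a vanishing fraction of repeated elements in the defining set. We prove that this exponent is the smallest possible among defining sets that agree, up to a vanishing fraction, with the solutions of a fixed system of polynomial equations over $\mathbb Z$. For the same class and arbitrary degrees, we show that every length exponent below $2M/3$ is one of Heng's.

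## 1. Introduction

Codebooks with low correlation are used to separate users in CDMA systems and to build sensing matrices. An $(N,K)$ codebook $\mathcal C$ is a list of $N$ unit vectors in $\mathbb C^K$. We write $I_{\max}(\mathcal C)$ for the largest absolute value of the inner product of two members of the list.

**Lemma 1.1** (Welch and Levenshtein bounds [21, 16]). *For $N\ge K$ and $N>K^2$ respectively,*
$$I_{\max}\ge I_W=\sqrt{\frac{N-K}{(N-1)K}},\qquad I_{\max}\ge I_L=\sqrt{\frac{2N-K^2-K}{(N-K)(K+1)}}.$$

A family of codebooks is *nearly optimal* if the ratio of $I_{\max}$ to one of these bounds tends to 1.

We recall the generic construction of [10]. Fix degrees $m_1,\dots,m_k$, with sum $M$, greatest common divisor $m_0$ and least common multiple $L$. Put
$$G=G_q=\mathbb F_{q^{m_1}}^*\times\cdots\times\mathbb F_{q^{m_k}}^*.$$
Let $S$ be a defining set of $K$ elements of $G$. We allow repetitions and write $S(x)$ for the multiplicity of $x$. The codebook $\mathcal C(S)$ consists of the standard basis of $\mathbb C^K$ and the vectors $K^{-1/2}(\lambda(x))_{x\in S}$, where $\lambda$ runs over the characters of $G$. With $\widehat S(\lambda)=\sum_xS(x)\lambda(x)$, we have
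$$N=|G|+K,\qquad I_{\max}=\max\Big\{K^{-1/2},\ \max_{\lambda\ne1}|\widehat S(\lambda)|/K\Big\}.\tag{1.1}$$

The closest earlier constructions are the following.

- Heng, Ding and Yue [11] treated $m_1=\dots=m_k=1$ with Jacobi sums.
- Heng [10, Theorem 4.4] used the equation $\sum_i\operatorname{Tr}(x_i)=1$. If $c\mid m_0$ and $c<M$, taking the traces to $\mathbb F_{q^c}$ gives nearly optimal codebooks with $K\sim q^{M-c}$.
- Lu, Wu, Cao and Chen [18] gave further constructions, including one of length $(q-2)^2$ based on three multiplicative characters of $\mathbb F_q$.
- Other constructions change the group, using Galois rings [23] or perfect nonlinear functions [12].

If the group is not prescribed, mutually unbiased bases already give $N=K^2+K$ for prime powers $K$ [22]. Our question is how far the length can be reduced for the given group $G$. We consider the following class of defining sets.

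**Definition 1.2.** Let $1\le c<M$ and $d=M-c$. A family $(S_q)$ is *algebraic of codimension $c$* if there is a system of polynomial equations in the $M$ conjugates $x_i^{q^j}$, with integer coefficients independent of $q$, whose solution set $V_q\subseteq G_q$ has the following property. For all but finitely many primes $p$, as $q\to\infty$ through powers of $p$,
$$|V_q|\asymp q^d,\qquad \sum_x\big(S_q(x)-1_{V_q}(x)\big)^2=o(q^d).$$
We call $c$ *attainable* if $\mathcal C(S_q)$ is nearly optimal for some such family.

The equations may have any degree, and may define a singular or reducible variety. For sets, the last condition permits arbitrary changes to $o(K)$ elements. Since $N/K\asymp q^c$, a larger $c$ is better. By [10], each divisor $c<M$ of $m_0$ is attainable.

The purpose of this paper is to find other attainable values and to bound them. Let $u\ge1$ of the degrees equal a prime power $s$, and let the other $v\ge1$ degrees be proper divisors of $s$ with sum $a$. We prove that every attainable $c$ is at most $a$, and that $c=a$ is attainable if $v\le u$ and $a<s/2$. In this range, the *minimum* of the small degrees given by [10] is replaced by their *sum*, and no algebraic family does better. The construction needs no repetitions when $u=2$. For arbitrary degrees, we prove that an attainable $c>M/3$ must divide $m_0$.

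## 2. Mathematical foundations

In this section, we collect the known results that we need. Only Section 2.1 is used in the construction. Implied constants may depend on the degrees and on the fixed varieties and sheaves, but not on $q$.

### 2.1. Character sums

For multiplicative characters of $\mathbb F_Q$, put $J(\lambda,\mu)=\sum_{z\ne0,1}\lambda(z)\mu(1-z)$.

**Lemma 2.1.**

1. [10, Theorem 3.4] *$|J(\lambda,\mu)|\le\sqrt Q$ unless $\lambda=\mu=1$.*
2. [10, Theorem 3.1] *If a character $\lambda$ of $\mathbb F_{Q^n}^*$ is nontrivial on $\mathbb F_Q^*$, then $\big|\sum_{\operatorname{Tr}_{Q^n/Q}(x)=1}\lambda(x)\big|=Q^{(n-1)/2}$.*
3. (Weil; [17, Theorem 5.41]) *Let $\omega$ be a character of $\mathbb F_Q^*$ of order $n>1$. If $F\in\mathbb F_Q[w]$ has $b$ distinct roots, one of them with multiplicity not divisible by $n$, then $|\sum_w\omega(F(w))|\le(b-1)\sqrt Q$.*

We also use the Lang–Weil estimate: a geometrically irreducible variety over $\mathbb F_q$ of dimension $d$ and bounded degree has $(1+o(1))q^d$ rational points.

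### 2.2. Maximum likelihood degree

Let $\mathbb T$ be a complex torus with Lie algebra $\mathfrak n$. We identify its tangent spaces with $\mathfrak n$ and view cocharacters as vectors in $\mathfrak n$. The value of a cocharacter $b$ at $t$ is written $t^b$.

Let $V\subseteq\mathbb T$ be closed and irreducible. Its *maximum likelihood degree* $\operatorname{ML}(V)$ is the number of smooth points whose tangent space is annihilated by a generic $\alpha\in\mathfrak n^*$. Let $\mathrm{IC}_V$ be its perverse intersection complex, and let $\chi$ denote the Euler characteristic.

**Lemma 2.2.** *We have $\operatorname{ML}(V)\le\chi(\mathrm{IC}_V)$. If the stabilizer $\{t:tV=V\}$ is finite, then $\operatorname{ML}(V)\ge1$.*

*Proof.* The inequality is [2, Theorem 1.4], which rests on a formula of Franecki and Kapranov. The second assertion is also known (see [5]), and we recall the argument.

The conormal variety $\Lambda\subset V_{\rm reg}\times\mathfrak n^*$ is Lagrangian. Suppose that its image $Z$ in $\mathfrak n^*$ is not dense. The tangent spaces of the fibre over a generic $\alpha\in Z$ lie in $(T_\alpha Z)^\perp$, and equal it by dimension. So the components of that fibre are open in cosets of a nontrivial subtorus. There are only countably many subtori, and hence one of them stabilizes $V$. ∎

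### 2.3. Convolution of perverse sheaves

Let $T$ be an $M$-dimensional torus over a finite field $\kappa$ of characteristic $p$. Let $\kappa_r$ be the extension of degree $r$, and put $q=|\kappa_r|$. Fix a prime $\ell\ne p$ and identify $\overline{\mathbb Q}_\ell$ with $\mathbb C$.

For a perverse sheaf $X$ with trace function $t_X$ and a character $\lambda$ of $T(\kappa_r)$, put
$$\widehat X(\lambda)=\sum_{x\in T(\kappa_r)}t_X(x)\lambda(x),\qquad H^i_\lambda(X)=H^i_c(T_{\bar\kappa},X\otimes\mathcal L_\lambda).$$
Thus $\widehat X(\lambda)$ is the alternating trace of Frobenius on these groups. "Almost all" means all but $O(q^{M-1})$ characters.

**Lemma 2.3** ([8], [6, Theorem 1 and Chapters 1–3]).

1. *The spaces $H^i_\lambda(X)$ have bounded dimension and vanish for all but $O(q^{M-|i|})$ characters. Twisting by $\mathcal L_\lambda$ does not change $\chi(X)$, so $\chi(X)\ge0$.*
2. *The semisimple perverse sheaves that are pure of weight 0 and have no constituent with $\chi=0$ form a neutral Tannakian category $\mathcal P$. Its product $*$ is convolution with the constituents of Euler characteristic 0 discarded. Its unit is the skyscraper sheaf $\delta_1$, and $\dim X=\chi(X)$. These structures are compatible with base change to $\bar\kappa$.*
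3. *For $X,Y\in\mathcal P$ and almost all $\lambda$, the Frobenius module $H^0_\lambda(X)$ is pure of weight 0, and*
$$H^0_\lambda(X*Y)\cong H^0_\lambda(X)\otimes H^0_\lambda(Y),\qquad H^0_\lambda(X^\vee)\cong H^0_\lambda(X)^\vee.$$

Let $\operatorname{avg}_r$ denote the mean over almost all characters, always omitting those with cohomology in nonzero degree. The following consequence is as in [6, Chapter 4].

**Corollary 2.4.** *For $X\in\mathcal P$,*
$$\operatorname{avg}_r\widehat X=\operatorname{tr}\big(\mathrm{Fr}_\kappa^r\mid\operatorname{Hom}_{\bar\kappa}(\delta_1,X)\big)+O(q^{-1/2}).$$
*In particular, the Cesàro limit over $r$ of $\operatorname{avg}_r\widehat X$ is the multiplicity of the unit object in $X$.*

*Proof.* The mean over all characters is $t_X(1)$. By Deligne's theorem, $H^i_\lambda(X)$ has weights at most $i$. So the omitted characters contribute $O(q^{-1}+\sum_{i\ne0}q^{i/2-|i|})$. A constituent with infinite support has stalks only in negative degrees, and contributes $O(q^{-1/2})$ to $t_X(1)$. ∎

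## 3. Cyclic products of Jacobi sums

In this section, we study a multiset whose character sums are products of Jacobi sums linked in a cycle. Some of these sums are much too large. We show that they can be removed by a uniformly small correction.

Let $Q=q^s$ and $1\le v\le u$, and let $a_1,\dots,a_v$ divide $s$. Put $B=\prod_{j=1}^v\mathbb F_{q^{a_j}}^*$, and define the surjection
$$\nu:(\mathbb F_Q^*)^u\to B,\qquad \nu(z)=\big(\operatorname{Nm}_{Q/q^{a_j}}(z_j)\big)_{j\le v}.$$
Put $\phi(z)=z^2(1-z)$ and read indices modulo $u$. For $(t,y)\in(\mathbb F_Q^*)^u\times B$, let $f(t,y)$ be the number of $z\in(\mathbb F_Q\setminus\{0,1\})^u$ with
$$z_j=t_j\,\phi(z_{j+1})\quad(1\le j\le u),\qquad \nu(z)=y.\tag{3.1}$$
Let $E_j$ be the operator that averages over $t_j$, and put $E_I=\prod_{j\in I}E_j$. For a character $\mu$ of $B$, write $\mu(\nu(z))=\prod_j\mu_j(z_j)$.

**Lemma 3.1.** *If $I\ne\emptyset$, then $E_If=|B|^{-1}+O(Q^{-1/2})$ at every point.*

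*Proof.* Summing over $t_j$ removes the $j$-th equation of (3.1). The remaining equations cut the cycle into $|I|$ chains. In the chain starting at $i\in I$, the variable $w=z_i$ is free and $z_{i-n}=p_n(w)$, where
$$p_0=w,\qquad p_n=t_{i-n}\,p_{n-1}^2(1-p_{n-1}).$$
The conditions $z_j\ne0,1$ exclude $O(1)$ values of $w$.

We claim that each $p_n$ has a simple root which is not a root of any earlier polynomial in the chain. For $\beta\in\overline{\mathbb F}_q$, the cubic $z^3-z^2+\beta$ is never $(z-\gamma)^3$, since that would require $3\gamma=1$ and $3\gamma^2=0$. So $\phi-\beta$ has a simple root for every $\beta$. By induction, the same is true of $p_n-\beta$. A simple root of $p_{n-1}-1$ is a simple root of $p_n$. It is not a root of $p_0,\dots,p_{n-1}$, since these all divide $p_{n-1}$. This proves the claim.

By orthogonality,
$$E_If(t,y)=\frac1{|B|}\sum_\mu\overline\mu(y)\prod_{i\in I}\Big(\frac1{Q-1}\sum_w\prod_n\mu_{i-n}(p_n(w))\Big).$$
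For $\mu=1$, the product is $1+O(Q^{-1})$. For $\mu\ne1$, some chain contains a nontrivial character. Write its characters as $\mu_{i-n}=\omega^{e_n}$, where $\omega$ has order $Q-1$ and $0\le e_n\le Q-2$. Take the last $n$ with $e_n\ne0$. By the claim, $\prod_jp_j^{e_j}$ has a root of multiplicity $e_n$. Lemma 2.1(3) then shows that the product is $O(Q^{-1/2})$. ∎

**Theorem 3.2.** *Put $f_0=\prod_{j=1}^u(1-E_j)f$. There is a constant $C$ such that*
$$\big|f_0-f+|B|^{-1}\big|\le CQ^{-1/2}$$
*everywhere. Moreover, $\widehat{f_0}(\lambda,\mu)=0$ if some $\lambda_j$ is trivial, and $|\widehat{f_0}(\lambda,\mu)|\le Q^{u/2}$ otherwise.*

*Proof.* The first assertion follows from $f_0=f+\sum_{I\ne\emptyset}(-1)^{|I|}E_If$ and Lemma 3.1.

The operator $1-E_j$ deletes exactly the Fourier coefficients with $\lambda_j=1$. If all $\lambda_j$ are nontrivial, then
$$\widehat{f_0}(\lambda,\mu)=\widehat f(\lambda,\mu)=\prod_{j=1}^uJ\big(\lambda_j\mu_j\lambda_{j-1}^{-2},\ \lambda_{j-1}^{-1}\big),$$
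and Lemma 2.1(1) applies to every factor. ∎

## 4. Nearly optimal codebooks based on cyclic products

In this section, we realize the correction in Theorem 3.2 by adding a few random elements. We also lift the construction along trace maps, as in the Gordon–Mills–Welch construction [9].

**Theorem 4.1.** *Let the degrees be $(m_1,\dots,m_u,a_1,\dots,a_v)$ with $1\le v\le u$. Suppose that an integer $s$ satisfies $s\mid m_j$ for $j\le u$, $a_j\mid s$ for $j\le v$, and $a=\sum a_j<s/2$. Put $d=M-a$ and $\eta=s/2-a$. Then for all large $q$ there are multisets $S_q$ with*
$$K=q^d\big(1+O(q^{-\eta})\big),\qquad I_{\max}(\mathcal C(S_q))=\frac{1+O\big(\sqrt{q^{-\eta}\log q}\big)}{\sqrt K}.$$
*They form an algebraic family of codimension $a$, and the codebooks are nearly optimal with respect to the Welch bound. If $u=2$, the $S_q$ can be taken to be sets.*

*Proof.* For a function $F$ on $(\mathbb F_Q^*)^u\times B$, define $F^\uparrow$ on $G$ by $F^\uparrow(x,y)=F(t,y)$, where $t_j=\operatorname{Tr}_{q^{m_j}/Q}(x_j)$. Put $F^\uparrow(x,y)=0$ if some $t_j=0$. Then
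$$\widehat{F^\uparrow}(\lambda,\mu)=\widehat F\big(\lambda|_{(\mathbb F_Q^*)^u},\mu\big)\prod_{j=1}^u\ \sum_{\operatorname{Tr}(x_j)=1}\lambda_j(x_j).$$
In particular, $\sum f^\uparrow=q^d(1-2/Q)^u$. By Theorem 3.2 and Lemma 2.1(2), every Fourier coefficient of $f_0^\uparrow$ has absolute value at most $q^{d/2}$.

*(1) The correction.* Put
$$\varepsilon=f_0^\uparrow-f^\uparrow+|B|^{-1}+CQ^{-1/2}.$$
For large $q$ we have $0\le\varepsilon\le1$. Also $\varepsilon\le2CQ^{-1/2}$, except on the fraction $O(1/Q)$ of $G$ where some trace vanishes. Hence $\sum\varepsilon=O(|G|Q^{-1/2})=O(q^{d-\eta})$.

Form a set $R$ by including each $g\in G$ independently with probability $\varepsilon(g)$. Bernstein's inequality and a union bound give a choice of $R$ with
$$\widehat{1_R}-\widehat\varepsilon=O\big(\sqrt{q^{d-\eta}\log q}\big)$$
at every character, including the trivial one. Put $S=f^\uparrow+1_R$. The function $f^\uparrow+\varepsilon$ differs from $f_0^\uparrow$ by a constant, so (1.1) gives the stated parameters. Since $N/K\to\infty$, we have $I_W\sqrt K\to1$.

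*(2) The family is algebraic.* Treat the conjugates of the $z_j$ and $x_j$ as independent variables, and impose the conjugates of
$$\operatorname{Tr}(x_j)=z_j/\phi(z_{j+1}),\qquad z_j\ne0,1,\qquad x_j\ne0.$$
This defines an open subset of an affine bundle over an open subset of $\mathbb A^{us}$. It is geometrically irreducible of dimension $d$.

Take integer equations for the closure of its image under $(z,x)\mapsto(x,\nu(z))$. In large characteristic, their solution set $V_q$ contains the support of $f^\uparrow$, and $|V_q|\le(1+o(1))q^d$ by Lang–Weil. Parseval's identity gives
$$\sum S^2\le K^2/|G|+\max_{\lambda\ne1}|\widehat S(\lambda)|^2\le(1+o(1))q^d.$$
Therefore $\sum(S-1_{V_q})^2\le\sum S^2-2\sum f^\uparrow+|V_q|\le o(q^d)$. This also gives $|V_q|\sim q^d$.

*(3) The case $u=2$.* Use $\phi(z)=1-z$ instead, and omit the pairs with $z_1+z_2=1$. Then none of $t_1,t_2,t_1t_2$ equals 1. The first two equations of (3.1) form a nonsingular linear system, so $f\le1$. We have
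$$\widehat f(\lambda,\mu)=J(\lambda_1\mu_1,\overline{\lambda_2})\,J(\lambda_2\mu_2,\overline{\lambda_1})-J(\mu_1,\mu_2).$$
For $\lambda_1,\lambda_2\ne1$, this has absolute value at most $Q+\sqrt Q$. When $\mu=1$, this is because it equals $|J(\lambda_1,\overline{\lambda_2})|^2-(Q-2)$.

The proof of Lemma 3.1 applies to the chains $w,\ t_j(1-w)$, except that $E_1f=0$ on $t_2=1$ and $E_2f=0$ on $t_1=1$. This adds $|B|^{-1}(1_{t_1=1}+1_{t_2=1})$ to $\varepsilon$. The added term is nonnegative, has mass $O(q^d/Q)$, and vanishes on the support of $f^\uparrow$.

Thus $\rho=(f^\uparrow+\varepsilon)/(1+2CQ^{-1/2})$ takes values in $[0,1]$, and $\sum\rho(1-\rho)=O(q^{d-\eta})$. Include each $g$ in $S$ independently with probability $\rho(g)$. With probability tending to 1, the estimates in (1) hold and $S$ contains all but $o(q^d)$ points of the support of $f^\uparrow$. The argument in (2) then applies. ∎

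## 5. A lower bound for algebraic defining sets

In this section, we fix a nearly optimal algebraic family of codimension $c$, and put $d=M-c$. We first extract from it a variety of maximum likelihood degree one. We then decompose the tangent spaces of that variety to restrict $c$.

### 5.1. First consequences of near optimality

Let $\mathbb T=\mathbb G_m^M$ have coordinates $x_{ij}$ with $j\in\mathbb Z/m_i$, and put $(\sigma x)_{ij}=x_{i,j+1}$. Then $\sigma$ has order $L$, and
$$G_q=\{x\in\mathbb T(\overline{\mathbb F}_q):x^q=\sigma x\}.$$

Each argument below involves finitely many varieties over $\overline{\mathbb Q}$. We reduce them at a place above a sufficiently large prime $p$. This preserves components, dimensions, intersections, stabilizers and the Euler characteristics of intersection complexes [1, §6.1]. Choose a finite field $\kappa$ over which all the reductions are defined, and let
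$$q=|\kappa|^r,\qquad r\equiv1\pmod L,\qquad r\to\infty.\tag{5.1}$$
The twist of $\mathbb T$ by $\sigma$ is a torus $T$ over $\kappa$ with $T(\kappa_r)=G_q$. Each of our $\sigma$-stable subvarieties descends to $T$.

If $x\in W\cap G_q$, then $\sigma x=x^q\in W$. So a component $W$ of our system with $\sigma W\ne W$ may be replaced by the smaller variety $W\cap\sigma^{-1}W$. Repeating this, we may assume that all components are $\sigma$-stable. By Lang–Weil, those of largest dimension, say $V_1,\dots,V_h$, have dimension $d$. Along (5.1),
$$K\sim hq^d,\qquad \sum_{x\in G_q}\Big(S(x)-\sum_i1_{V_i}(x)\Big)^2=o(q^d).\tag{5.2}$$

**Lemma 5.1.** *Put $\xi(\lambda)=|\widehat S(\lambda)|^2/K$ for $\lambda\ne1$. Let $\theta=1$ if $2d\ge M$, and $\theta=2$ otherwise. Then $\max\xi\le\theta+o(1)$, the mean of $\xi$ tends to 1, and the mean of $\xi^2(\xi-\theta)^2$ tends to 0.*

*Proof.* We have $\xi\le KI_{\max}^2$ and $KI_W^2\le1$. If $N>K^2$, then $KI_L^2=2-K^2/N+o(1)$. This proves the first assertion. The second follows from Parseval's identity, since $\sum S^2\sim K$ and $K=o(|G|)$.

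The mean of $\xi^2$ is at least $\theta-o(1)$. For $\theta=1$, this is the Cauchy–Schwarz inequality. For $\theta=2$, counting the trivial solutions of $x_1x_2=x_3x_4$ bounds the mean below by
$$K^{-2}\Big(2\big(\textstyle\sum S^2\big)^2-\sum S^4-K^4/|G|\Big)=2-o(1),$$
because $\max S^2=o(K)$. Thus $\xi(\theta-\xi)$ is bounded, is uniformly at least $-o(1)$, and has mean at most $o(1)$. The last assertion follows. ∎

Call a $\sigma$-stable irreducible variety $V$ *nondegenerate* if, for every $\sigma$-stable subtorus $T'$, the map $V\to\mathbb T/T'$ is dominant or is generically finite onto its image.

**Lemma 5.2.** *Each $V_i$ is nondegenerate and has finite stabilizer.*

*Proof.* Put $n=\dim\mathbb T/T'$, and suppose that the image of $V_i$ has dimension $w<\min(d,n)$. The subgroup $H=T'\cap G$ has index $\sim q^n$. By (5.2), at least $(1-o(1))q^d$ elements of $S$ lie in $O(q^w)$ cosets of $H$. Cauchy–Schwarz, Parseval's identity on $G/H$ and Lemma 5.1 give
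$$q^{2d-w}\ll\sum_{gH}|S\cap gH|^2\ll q^{2d-n}+q^d,$$
which is impossible.

If the stabilizer were infinite, its identity component would violate nondegeneracy, since $V_i\ne\mathbb T$. ∎

### 5.2. Reduction to maximum likelihood degree one

For $T=\mathbb G_m$, the next lemma is due to Katz [15, Chapter 8]. See [6, §5.2] for abelian varieties. We give a proof for tori of any dimension.

**Lemma 5.3.** *If $X\in\mathcal P$ has finite Tannakian group, then $X$ has finite support.*

*Proof.* The class of $X$ in the representation ring is a root of a nonzero integer polynomial. By Lemma 2.3(3), for almost all $\lambda$ the traces of all powers of Frobenius on $H^0_\lambda(X)$ are roots of that polynomial. By Newton's identities, the eigenvalues lie in a fixed finite set.

Call a geometrically simple object of $\mathcal P$, over any finite extension of $\kappa$, *special* if it has this eigenvalue property and infinite support. If the lemma fails, a geometric constituent of $X$ is special. Choose a special $Y$ with $\chi(Y)$ minimal. Enlarge $\kappa$ so that $Y$ is defined over it, $T$ is split, and $|\kappa|\equiv1\pmod\ell$.

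For $p\nmid n$, let $[n]$ be the $n$-th power map. The perverse sheaf $[n]_*Y$ is pure, hence geometrically semisimple. It has Euler characteristic $\chi(Y)$, and $H^0_\lambda([n]_*Y)=H^0_{\lambda^n}(Y)$. Each geometric constituent $Y'$ satisfies $Y\subseteq[n]^*Y'$ by adjunction. So $Y'$ has infinite support, and $n^M\chi(Y')=\chi([n]^*Y')>0$. Thus $Y'$ is special. By minimality, $[n]_*Y$ is geometrically simple.

Choose a finite extension $F/\mathbb Q_\ell$ containing the values of $t_Y$ and the finite set of eigenvalues. Let $b$ be the size of its residue field, and let $n$ be the largest power of $\ell$ dividing $|\kappa|-1$. If $\ell\nmid r$, then $\lambda^n$ has order prime to $\ell$ for every character $\lambda$ of $T(\kappa_r)$.

The Frobenius automorphism of the maximal unramified extension of $F$ therefore sends $\widehat Y(\lambda^n)$ to $\widehat Y(\lambda^{nb})$. For almost all $\lambda$ the first number lies in $F$, so the two are equal. Put $Y_1=[n]_*Y$ and $Y_2=[nb]_*Y$. By Corollary 2.4, as $r\to\infty$ with $\ell\nmid r$,
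$$\operatorname{avg}_r\widehat{Y_1*Y_2^\vee}=\operatorname{avg}_r\widehat{Y_1*Y_1^\vee}\to1.$$
The same corollary now shows that $Y_1\cong Y_2$ over $\bar\kappa$.

Let the support of $Y$ have dimension $w\ge1$. Choose a coordinate projection $\pi:T\to\mathbb G_m^w$ that is dominant on it. Then $\pi_!Y$ has positive generic rank. Since $\pi$ commutes with power maps, the generic ranks of $\pi_!Y_1$ and $\pi_!Y_2$ are $n^w$ and $(nb)^w$ times this rank. This is a contradiction. ∎

**Lemma 5.4.** *For some $i$, the quotient of $V_i$ by its stabilizer has maximum likelihood degree one.*

*Proof.* Let $P_i=\mathrm{IC}_{V_i}(d/2)$ on $T$, and put $P=\bigoplus P_i$. By Lemmas 2.2 and 5.2, each $P_i$ is a simple object of $\mathcal P$. Its trace is $(-1)^dq^{-d/2}$ at smooth points, and is $O(q^{-(w+1)/2})$ on a stratum of dimension $w<d$. So (5.2) gives
$$\sum\big|t_P-(-1)^dq^{-d/2}S\big|^2\to0.$$
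By Parseval's identity, $|\widehat P|^2-h\xi\to0$ outside a vanishing fraction of the characters. Both terms are bounded for almost all characters. Hence Lemma 5.1 gives, along (5.1),
$$\operatorname{avg}_r|\widehat P|^2\to h,\qquad \operatorname{avg}_r|\widehat P|^4\big(|\widehat P|^2-\theta h\big)^2\to0.\tag{5.3}$$

Let $D$ be the skyscraper sheaf at 1 on which Frobenius acts by $\zeta=e^{2\pi i/L}$. Let $\mathbf G$ be the Tannakian group of $P\oplus D$. It is reductive, and we choose a maximal compact subgroup $U$. We view $D$ as a character of $\mathbf G$ and put $U'=\{g\in U:D(g)=\zeta\}$. This is a union of components of $U$.

The combination $L^{-1}\sum_{j=0}^{L-1}\zeta^{-j}D^j$ is the indicator of $U'$. On the Fourier side, it is the indicator of $r\equiv1\pmod L$. The multiplicity of the unit in a representation is the integral of its character over $U$. Therefore Corollary 2.4 and (5.3) yield
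$$\int_{U'}|\operatorname{tr}P|^2=\frac hL,\qquad \int_{U'}|\operatorname{tr}P|^4\big(|\operatorname{tr}P|^2-\theta h\big)^2=0.$$
So $|\operatorname{tr}P|^2=\theta h$ on some component $gU^0$. By Zariski density,
$$\operatorname{tr}P(gz)\cdot\operatorname{tr}P((gz)^{-1})=\theta h\qquad(z\in\mathbf G^0).$$

A nowhere vanishing regular function on a connected algebraic group is a constant times a character [20]. We apply this to $z\mapsto\operatorname{tr}P(gz)$. Matrix coefficients of nonisomorphic irreducible representations are linearly independent, so the resulting character occurs in $P|_{\mathbf G^0}$, say in $P_1$. Since $P_1$ is irreducible and $\mathbf G^0$ is normal, $P_1|_{\mathbf G^0}$ is a sum of characters.

It follows that $X=(P_1*P_1^\vee)^{\mathbf G^0}$ has dimension at least $\chi(P_1)$. By Lemma 5.3, $X$ is geometrically a sum of skyscraper sheaves. Let $A$ be the stabilizer of $V_1$. The multiplicity of $\delta_t$ in $P_1*P_1^\vee$ is $\dim\operatorname{Hom}_{\bar\kappa}(\delta_t*P_1,P_1)$, which is 1 for $t\in A$ and 0 otherwise. Hence $\chi(P_1)\le|A|$.

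Back in characteristic zero, Lemma 2.2 gives
$$1\le\operatorname{ML}(V_1)=|A|\operatorname{ML}(V_1/A)\le\chi(P_1)\le|A|.$$
So $\operatorname{ML}(V_1/A)=1$. ∎

### 5.3. The attainable codimensions

Replace $\mathbb T$ by $\mathbb T/A$, and put $V=V_1/A$. This preserves nondegeneracy and the action of $\sigma$ on the Lie algebra $\mathfrak n$.

The parametrization (5.4) below is the Horn uniformization of Kapranov and Huh [14, 13]. Decompositions like the next one are known for dual defective toric varieties [4, 7, 3], and are related to Lovász's work on generic hyperplane sections [19]. We need one that is compatible with $\sigma$, so we include a proof.

**Lemma 5.5.** *There are rational subspaces $\mathfrak n_1,\dots,\mathfrak n_t$ of $\mathfrak n$, permuted by $\sigma$ and each of dimension at least 2, with the following property. For generic $\alpha\in\mathfrak n^*$, the tangent space of $V$ annihilated by $\alpha$ is*
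$$\mathfrak t_\alpha=\bigoplus_j(\mathfrak n_j\cap\alpha^\perp).$$

*Proof.* Let $\psi(\alpha)$ be the unique smooth point whose tangent space is annihilated by $\alpha$. Then $\psi$ is a dominant rational map to $V$, and $\langle\alpha,d\log\psi\rangle=0$.

Write $\psi=x_0\prod F_i^{b_i}$, with pairwise coprime irreducible polynomials $F_i$ and nonzero cocharacters $b_i$. The identity $\sum\langle\alpha,b_i\rangle\,dF_i/F_i=0$ forces $F_i\mid\langle\alpha,b_i\rangle$. After changing $x_0$, we get
$$\psi(\alpha)=x_0\prod_{b\in\mathcal B}\langle\alpha,b\rangle^b,\tag{5.4}$$
where the vectors in $\mathcal B$ are pairwise nonproportional. The set $\mathcal B$ is determined by $V$, so it is $\sigma$-stable.

Partition $\mathcal B$ into classes $\mathcal B_j$ according to proportionality as linear forms on $\mathfrak t_\alpha^\perp$. This partition is constant for generic $\alpha$, so $\sigma$ permutes the classes. Let $\mathfrak n_j$ be the span of $\mathcal B_j$. There are pairwise nonproportional linear forms $\tau_j$ on $\mathfrak t_\alpha^\perp$ such that
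$$\gamma|_{\mathfrak n_j}=\tau_j(\gamma)\,\alpha|_{\mathfrak n_j}\qquad(\gamma\in\mathfrak t_\alpha^\perp).\tag{5.5}$$
By uniqueness, $\psi$ is constant on $\mathfrak t_\alpha^\perp$ near $\alpha$. So (5.4) shows that each class sums to zero. In particular, $\dim\mathfrak n_j\ge2$.

By (5.5), $\mathfrak n_j\cap\alpha^\perp\subseteq\mathfrak t_\alpha$. Conversely, $\mathfrak t_\alpha$ consists of the derivatives
$$\sum_{b\in\mathcal B}\frac{\langle\beta,b\rangle}{\langle\alpha,b\rangle}\,b\qquad(\beta\in\mathfrak n^*).$$
The part coming from $\mathcal B_j$ is annihilated by $\alpha$, because $\mathcal B_j$ sums to zero. So $\mathfrak t_\alpha=\sum_j(\mathfrak n_j\cap\alpha^\perp)$.

It remains to show that this sum is direct. Suppose that $\sum w_j=0$ with $w_j\in\mathfrak n_j\cap\alpha^\perp$. Since $\alpha$ is generic, this relation extends holomorphically to nearby $\alpha$. Differentiating in a direction $\beta$ gives $\dot w_j\in\mathfrak n_j$ with
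$$\sum\dot w_j=0,\qquad \langle\alpha,\dot w_j\rangle=-\langle\beta,w_j\rangle.$$
Pairing the first equation with $\gamma\in\mathfrak t_\alpha^\perp$ gives $\langle\beta,\sum\tau_j(\gamma)w_j\rangle=0$ for every $\beta$. So $\sum\tau_j(\gamma)w_j=0$ is again a relation. Choose $\gamma$ with distinct values $\tau_j(\gamma)$ and iterate. The Vandermonde determinant shows that all $w_j$ vanish. ∎

**Theorem 5.6.** *If $c$ is attainable, then there are divisors $s_1,\dots,s_e$ of $L$ and positive integers $n_1,\dots,n_e$ such that*
$$M-c=\sum_{j=1}^es_jn_j,\qquad c\le\min_js_j,\qquad k\le\sum_{j=1}^e(n_j+1).$$
*They can be chosen so that either $e\ge2$ or $c\mid m_0$.*

*Proof.* Let $\sigma$ have $e$ orbits on the subspaces of Lemma 5.5. Let the $j$-th orbit consist of $s_j$ subspaces of dimension $n_j+1$. The lemma gives the equality.

The sum $\mathfrak w$ of the subspaces in the $j$-th orbit is the Lie algebra of a $\sigma$-stable subtorus. We have $\dim(\mathfrak w\cap\mathfrak t_\alpha)\ge s_jn_j>0$. Nondegeneracy therefore gives $\mathfrak w+\mathfrak t_\alpha=\mathfrak n$, and
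$$c=\dim\mathfrak w-\dim(\mathfrak w\cap\mathfrak t_\alpha)\le s_j(n_j+1)-s_jn_j=s_j.$$

It also follows that the natural map from $\widetilde{\mathfrak n}=\bigoplus_{i=1}^t\mathfrak n_i$ to $\mathfrak n$ is surjective. The $\sigma$-invariants have dimension $k$ in $\mathfrak n$, and dimension at most $\sum(n_j+1)$ in $\widetilde{\mathfrak n}$. This gives the bound on $k$.

Suppose that $e=1$. The kernel of $\widetilde{\mathfrak n}\to\mathfrak n$ has dimension $s_1-c$. Since $\sigma$ permutes the summands cyclically, all $s_1$-th roots of unity have the same multiplicity as eigenvalues on $\widetilde{\mathfrak n}$. That multiplicity is at least $k$. Their total multiplicity on $\mathfrak n$ is $\sum_i\gcd(s_1,m_i)$. Hence
$$\sum_{i=1}^k\big(s_1-\gcd(s_1,m_i)\big)\le s_1-c.$$
Each nonzero term is at least $s_1/2$, so there is at most one. The left side is therefore $s_1-\gcd(s_1,m_0)$, and $c\le\gcd(s_1,m_0)$. This gcd also divides $M-s_1n_1=c$, so it equals $c$. ∎

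We first record some cases in which [10] cannot be improved.

**Corollary 5.7.**

1. *For any degrees, an integer $c$ with $M/3<c<M$ is attainable if and only if $c\mid m_0$.*
2. *If $k\ge2$ and all degrees equal $m$, the largest attainable $c$ is $m$.*
3. *If $k=1$ and $m_1\ge2$, the largest attainable $c$ is the largest proper divisor of $m_1$.*

*Proof.* These values are attainable by [10]. For the converses, apply Theorem 5.6. In (1), $e\ge2$ would give $M-c\ge2c$. In (2), $c\le s_1\le m$. In (3), $s_1$ divides $m_1$ and $c\le s_1\le m_1-c$. ∎

We now show that Theorem 4.1 is optimal for prime power degrees.

**Theorem 5.8.** *Let $u\ge1$ of the degrees equal a prime power $s$. Let the other $v\ge1$ degrees be proper divisors of $s$ with sum $a$.*

1. *Every attainable $c$ satisfies $c\le a$.*
2. *If $v\le u$ and $a<s/2$, the largest attainable $c$ is exactly $a$.*
3. *Let $s$ be prime and $v<s/2$. The set of attainable values is $\{1,v\}$ if $v\le u$, and $\{1\}$ if $v>u$.*

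*Proof.* Here $L=s$. The smallest $s_j$ in Theorem 5.6, say $s_1$, divides $s$ and all the other $s_j$. So $c\equiv M\equiv a\pmod{s_1}$ and $1\le c\le s_1$. This proves (1), and Theorem 4.1 then gives (2).

In (3), the value 1 is attainable by [10]. If $c\ge2$ is attainable, then all $s_j$ equal $s$. So $c=v$ and $\sum n_j=u$. Theorem 5.6 gives $u+v\le\sum(n_j+1)\le2u$, and hence $v\le u$. The converse follows from (2). ∎

**Remark 5.9.** Table I compares the lengths for some degrees. Its last column is the smallest order of magnitude that an algebraic family can have. Rows 1, 4 and 5 have $u=2$ and are realized by sets. For degrees $(s,s,s/3,1)$ with $s\ge9$ a power of 3, the length in [10] is reduced by a factor $q^{s/3}$. So the gain in the exponent is unbounded.

**Table I.** Orders of magnitude of the parameters as $q\to\infty$.

| Degrees | $N$ | $K$ in [10] | Least $K$ |
|---|---|---|---|
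| $(5,5,1,1)$ | $q^{12}$ | $q^{11}$ | $q^{10}$ |
| $(7,7,1,1,1)$ | $q^{17}$ | $q^{16}$ | $q^{16}$ |
| $(7,7,7,1,1,1)$ | $q^{24}$ | $q^{23}$ | $q^{21}$ |
| $(9,9,3,1)$ | $q^{22}$ | $q^{21}$ | $q^{18}$ |
| $(27,27,9,1)$ | $q^{64}$ | $q^{63}$ | $q^{54}$ |

## 6. Conclusions and remarks

We studied how short a nearly optimal codebook from the generic construction of [10] can be. The contributions are as follows.

- For the degrees in Theorem 4.1, cyclic products of Jacobi sums give $N/K\sim q^{a}$, where $a$ is the sum of the small degrees.
- Theorem 5.6 restricts the length of every nearly optimal algebraic family, for all degrees and for both bounds in Lemma 1.1.
- Corollary 5.7(2)–(3) and Theorem 5.8(2)–(3) determine the least length exponent of algebraic families in the ranges stated there.

Our construction has a small random part, and uses repeated elements when $u\ne2$. It would be interesting to remove these features and to relax the condition $a<s/2$. The lower bound does not cover arbitrary subsets of $G$, equations whose coefficients vary with $q$, or equations that work in only finitely many characteristics.
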